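# When Can a Game Tree Imitate a Directed Acyclic Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baum and Smith observed that unwrapping a game DAG into a tree, with an independent copy of a leaf for each path to it, generally gives the wrong distribution at the root. We ask whether some other tree, built from independent copies of the same leaves, gives the right distribution to any desired accuracy. If all leaves have the same distribution the answer is yes, and when that distribution takes finitely many values we determine exactly which root distributions can be approached. With two leaf distributions the answer can be no. For every $r$ we give a depth 2 DAG, and two distributions on win, draw and loss, whose root distribution cannot be approached even by trees whose nodes compute arbitrary min-max functions of $r$ arguments. In general, a DAG can be imitated by ordinary trees for every choice of leaf distributions if and only if its value is computed by a tree using each leaf at most once. The gaps we prove are positive but very small. They disappear if one extra kind of leaf is allowed, a fair coin between a sure win and a sure loss.

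## 1 Introduction

In the Bayesian approach to game playing of [Baum and Smith 1997], the leaves of a search tree carry independent probability distributions, which are propagated to the root by multiplying cumulative distribution functions. Transpositions turn the tree into a directed acyclic graph (DAG) and make this rule incorrect. [Baum and Smith 1998] showed that correct propagation is then #P-hard. They proposed a local heuristic which treats $d$ levels of the DAG exactly and regards the nodes below as independent.

Each of these shortcuts computes the exact root distribution of a different game. For the product rule that game is the unwrapped tree. For the local heuristic it is a tree of small DAGs. Either way its leaves are independent copies of the original leaves. One may therefore wonder whether the shortcuts merely use the wrong tree. *Do transpositions create root distributions which no tree on copies of the same leaves can approach?* We allow the tree to have any size, so computational hardness has no bearing on the question.

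The answer depends on the number of leaf distributions. With one, trees approach everything that DAGs produce (Theorem 2). With two, trees can fail, and so can trees of DAGs of any fixed size (Theorem 5). With arbitrary leaf distributions, trees always succeed only for DAGs that are logically equivalent to trees (Theorem 6). Both negative results come from a rigidity phenomenon: for suitable leaves, a game of any size with approximately the right root distribution must contain a small game with exactly the right one.

Related questions arise in reliability theory, where game DAGs correspond to coherent systems and trees to series-parallel systems. [Birnbaum et al 1966] identified the distributions generated by coherent systems and limits from the family of all exponential distributions. [Moore and Shannon 1956] and [Valiant 1984] built sharp thresholds by composition, and [Papadimitriou et al 2016] obtained certain staircase functions from random iterated trees. [Ahlberg and Steif 2017] showed that, with identically distributed uniform leaves, every distribution is a limit of root distributions after rescaling.

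Without rescaling there are constraints. The closest result we know is the sharp isoperimetric inequality of [Ellis et al 2019], which gives a necessary condition for one leaf distribution. Theorem 2 shows that this condition is sufficient, and that trees suffice. We know of no earlier counterpart of Theorems 5 and 6. Their proofs use a junta argument taken from [Dinur and Friedgut 2009].

§2 defines imitation and translates it into Boolean terms. §3 states and proves the results. §4 discusses what they imply for propagation heuristics.

## 2 The Model

We score all positions from the viewpoint of the player at the root. A *game DAG* is then a finite rooted DAG in which each internal node takes the maximum or the minimum of its successors' values. Strict alternation of the players can be restored by inserting forced moves.

The leaves have independent values. Each leaf has one of $k$ *types*, and leaves of the same type have the same distribution, which we call a *law* for short. The distance between the laws of $V$ and $V'$ is
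$$\sup_{\theta\in\mathbb R}\,|\Pr(V\ge\theta)-\Pr(V'\ge\theta)|.$$

Fix a threshold $\theta$, and replace each value by a bit which is 1 ("on") if the value is at least $\theta$. Max becomes OR, min becomes AND, and the DAG computes a monotone Boolean function $f$ of typed bits. For $p\in[0,1]^k$, let $P_f(p)$ be the probability that $f=1$ when bits of type $i$ are independently on with probability $p_i$. This is a polynomial with integer coefficients, nondecreasing in each $p_i$. We have
$$\Pr(\text{root}\ge\theta)=P_f(p),\qquad\text{where } p_i=\Pr(\text{a leaf of type } i \text{ is}\ge\theta). \tag{1}$$
Any finite, coordinatewise increasing chain of points $p$ arises in this way from laws with finitely many values. A chain of two points needs only three values: win, draw and loss.

*Tree propagation* assigns probability $\prod q_j$ to an AND node and $1-\prod(1-q_j)$ to an OR node, where the $q_j$ are the probabilities assigned to its successors. Run on a DAG, it gives the root law of the unwrapped tree.

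An *$r$-tree* is a tree with independent typed leaves, in which each internal node has at most $r$ successors and computes an arbitrary min-max expression in their values. The expression may use an argument repeatedly. Ordinary game trees, of any branching factor, are equivalent to 2-trees. On a DAG of branching factor at most $b$, the depth $d$ local heuristic computes each node's law from at most $b^d$ deeper nodes treated as independent. Unwinding this recursion shows that it outputs the root law of a $b^d$-tree.

Given the leaf laws, we say that $r$-trees *imitate* a DAG if its root law is a limit of root laws of $r$-trees. These may have any number of leaves of each of the DAG's types, but no other leaves.

A *restriction* of a Boolean function is obtained by fixing some of its bits. A nonconstant restriction of the function of an $r$-tree is again computed by an $r$-tree, since the fixed bits can be absorbed into the nodes above them. A *minterm* is a minimal set of bits which, when on, makes the function 1. A function is *read-once* if it has an AND/OR formula in which no bit occurs twice.

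## 3 Results on Trees and DAGs

We begin with one type. Let $x_1,x_2,\dots$ be independent bits, each on with probability $p\in(0,1)$, and put
$$\Phi_p(\lambda)=\Pr\Big(\sum_{i\ge1}x_i2^{-i}\ge1-\lambda\Big),\qquad 0\le\lambda\le1 .$$
This is the success probability of bold play in [Dubins and Savage 1965]. It increases continuously and strictly from 0 to 1. The value $\Phi_p(j/2^n)$ is the probability that $x_1\cdots x_n$ is among the $j$ numerically largest $n$-bit strings. Conditioning on $x_1$ gives
$$\Phi_p(\lambda/2)=p\,\Phi_p(\lambda),\qquad \Phi_p\big((1+\lambda)/2\big)=p+(1-p)\Phi_p(\lambda). \tag{2}$$

The following lemma is the integrated form of Theorem 1.9 of [Ellis et al 2019]. We include a short proof which, like theirs, uses the Kruskal–Katona theorem [Kruskal 1963][Katona 1968]. We use that theorem in this form: for $j>\ell$, among families of a given number of $n$-bit strings with $\ell$ ones, the numerically largest strings lie coordinatewise below the fewest strings with $j$ ones.

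**Lemma 1.** *Let $f$ be monotone, with bits of one type, and let $0<p<q<1$. If $P_f(p)\ge\Phi_p(\lambda)$ then $P_f(q)\ge\Phi_q(\lambda)$.*

**Proof.** Approximating $\lambda$ from below and adding dummy bits, we may assume that $f$ has $n$ bits and that $\lambda2^n$ is an integer. Let $\Lambda$ consist of the $\lambda2^n$ largest strings. Among strings with $\ell$ ones, let $d_\ell$ be the number accepted by $f$ minus the number in $\Lambda$. Then
$$P_f(p)-\Phi_p(\lambda)=(1-p)^n\sum_\ell d_\ell\,\omega^\ell,\qquad \omega=\frac p{1-p}.$$
If no $d_\ell$ is positive, the hypothesis makes them all zero and we are done.

Otherwise let $\ell$ be least with $d_\ell>0$, and let $z$ be the largest string outside $\Lambda$ with $\ell$ ones. Among strings with $\ell$ ones, $f$ accepts at least as many as are numerically $\ge z$. Any $x\in\Lambda$ with $j>\ell$ ones exceeds $z$, and keeping only its first $\ell$ ones leaves a string $\ge z$. So Kruskal–Katona and the monotonicity of $f$ give $d_j\ge0$ for all $j>\ell$.

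Hence every term of $\sum_j d_j\omega^{j-\ell}$ is nondecreasing in $\omega$. This sum is nonnegative at $p$, and so also at $q$. QED.

**Theorem 2.** *Suppose all leaves have one type. Let $0<p_1<\dots<p_m<1$ and $y\in[0,1]^m$. The following are equivalent.*

*(a) $y$ is a limit of vectors $(P_f(p_1),\dots,P_f(p_m))$ given by game DAGs.*

*(b) $y$ is a limit of such vectors given by game trees.*

*(c) $\Phi_{p_1}^{-1}(y_1)\le\Phi_{p_2}^{-1}(y_2)\le\dots\le\Phi_{p_m}^{-1}(y_m)$.*

*For fixed $p_1,\dots,p_m$, accuracy $\varepsilon$ in (b) needs only $(1/\varepsilon)^{O(1)}$ leaves. Moreover, for every game DAG and every $\varepsilon>0$ there is a single tree whose root law is within $\varepsilon$ of the DAG's, whatever the common leaf law.*

**Example.** Let each leaf be a win, draw or loss with probabilities $\frac12,\frac14,\frac14$. We have $\Phi_{1/2}(\lambda)=\lambda$ and $\Phi_{3/4}(3/8)=45/64$. So a root which wins with probability $3/8$ must draw with probability at least $21/64$. Together with this winning probability, every drawing probability from $21/64$ to $5/8$ can be approached by trees.

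**Proof.** Clearly (b) implies (a). By Lemma 1 and continuity, (a) implies (c).

For the remaining implication, define a tree $U_n$ with $2^n$ slots by $U_0(s_1)=s_1$ and
$$U_{n+1}(s_1,\dots,s_{2^{n+1}})=\big(x\wedge U_n(s_1,\dots,s_{2^n})\big)\vee U_n(s_{2^n+1},\dots,s_{2^{n+1}}). \tag{3}$$
Here $x$ is a new leaf, and the two copies of $U_n$ have disjoint leaves. If exactly the first $j$ slots are on, then $U_n=1$ with probability $\Phi_p(j/2^n)$. This follows by induction from (2), because in (3) either the second copy is identically 0 or the first is identically 1.

Assume (c), and put $j_i=\lfloor2^n\Phi_{p_i}^{-1}(y_i)\rfloor$. Then $\Phi_{p_i}(j_i/2^n)$ differs from $y_i$ by at most the probability of one $n$-bit string. This is at most $\varepsilon/2$ for some $n=O(\log(1/\varepsilon))$.

We want slot $j$ to be on at $p_i$ exactly when $j\le j_i$. The $j_i$ are nondecreasing, so this condition has the form $p_i>a$. We can take $a$ to be the midpoint of one of the $m+1$ intervals into which the $p_i$ divide $[0,1]$.

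Fill the slot with an OR of $\lceil a^{-w}\rceil$ ANDs, each of $w$ new leaves. This is the "tribes" function of [Ben-Or and Linial 1985]. For $p<a$ it is on with probability at most $2(p/a)^w$. For $p>a$ it is off with probability at most $\exp(-(p/a)^w)$. Thus $w=O(\log(1/\varepsilon))$ makes all slots correct, at each $p_i$, except with probability $\varepsilon/2$. This proves (b) and the size bound.

For the last statement, choose the $p_i$ so that the DAG's polynomial varies by at most $\varepsilon/2$ on each of the $m+1$ intervals. Take a tree which matches it to within $\varepsilon/2$ at the $p_i$. Both polynomials are nondecreasing and they agree at 0 and 1, so they differ by at most $\varepsilon$ on $[0,1]$. Now use (1). QED.

We turn to several types. The *profile* of a set $T$ of bits is the vector $a$ counting its bits of each type. Thus $T$ is entirely on with probability $p^a=\prod p_i^{a_i}$. Call $T$ *$\eta$-forcing* for a monotone function $g$ at $p$ if
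$$\Pr(g=0\mid T\text{ is on})\le\eta .$$
It is then $\eta$-forcing at every larger point too.

We need two facts about influences. The *influence* of a bit is the probability that flipping it changes $g$. The Margulis–Russo formula says that, for monotone $g$, $\partial P_g/\partial p_i$ is the sum of the influences of the bits of type $i$.

The second fact is the junta theorem of [Friedgut 1998]. If all $p_i$ lie in $[\rho,1-\rho]$ and the influences sum to at most $I$, then $g$ agrees, except with probability $\delta$, with a function of at most $Q$ of its bits. Here $Q$ depends only on $k,\rho,I$ and $\delta$. (For several types, add dummy bits, group one bit of each type into a single coordinate, and use the product space version in [O'Donnell 2014, §10.3].)

The next lemma recovers forcing sets from two approximate values of $P_g$. Given positive integers $w_1,\dots,w_k$, define the *weight* of the monomial $p^a$, or of a set of profile $a$, to be $\sum a_iw_i$.

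**Lemma 3.** *Suppose the terms of least weight in $P_f$ are $\sum_ac_ap^a$, of weight $D\ge1$, with the $c_a$ positive integers. Let $\alpha_1,\dots,\alpha_k\in[\frac12,1]$ be algebraically independent over the rationals, and put $p(t)=(\alpha_1t^{w_1},\dots,\alpha_kt^{w_k})$.*

*For all sufficiently small $t>0$ and every $\eta>0$, there are $s\in(0,t)$ and $\varepsilon>0$ with the following property. Let $g$ be monotone, on any number of bits, with $|P_g-P_f|\le\varepsilon$ at both $p(s)$ and $p(t)$. Then for each $a$ there are $c_a$ distinct sets of profile $a$ which are $\eta$-forcing for $g$ at $p(t)$.*

**Proof.** Give a set of weight $D$ and profile $a$ the *mass* $\alpha^a$, which is at least $2^{-D}$. The mass of a family of such sets is the sum of their masses. Put $C=\sum c_a\alpha^a$.

Any bounded interval contains only finitely many possible masses of families. So we can choose $\gamma\in(0,1)$ such that $C$ is the only one in $[C-\gamma,C+\gamma]$. By algebraic independence, a family of mass $C$ has exactly $c_a$ sets of profile $a$. It therefore suffices to find a family of forcing sets of weight $D$ whose mass lies in this interval. We may assume $t\le\frac12$ and $\eta\le\gamma/(4C+4)$. We will take $\varepsilon=s^{D+1}$.

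*Finding the family.* Let $\rho=\min_ip_i(t/2)$ and $\beta=\rho^{D+1}$. The function $P_g(p(\cdot))$ increases by at most 1 on $[t/2,t]$. By the Margulis–Russo formula, there is $t'\in[t/2,t]$ such that the influences at $p(t')$ sum to at most a bound independent of $g$. Apply the junta theorem at $p(t')$ with $\delta=\eta\beta\rho^D$. We get a set $J$ of at most $Q$ bits, where $Q$ is independent of $g$.

For $S\subseteq J$, let $g_S$ be the restriction with $S$ on and $J\setminus S$ off, and put $e(S)=P_{g_S}(p(t'))$. Then $e$ is monotone in $S$. When $S$ is the random set of bits of $J$ that are on at $p(t')$,
$$\mathbb E\,\min\big(e(S),1-e(S)\big)\le\eta\beta\rho^D. \tag{4}$$

Let $\mathcal F$ consist of the sets $T\subseteq J$ of weight at most $D$ with $e(T)\ge\beta$. If $T\in\mathcal F$ and $S\supseteq T$, then $e(S)\ge\beta$, and so $1-e(S)\le\min(e(S),1-e(S))/\beta$. Also $T$ is on with probability at least $\rho^D$. By (4), $T$ is $\eta$-forcing at $p(t')$, and hence at $p(t)$.

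*The family is not too large.* By hypothesis,
$$P_g(p(t))\le Ct^D+O(t^{D+1}), \tag{5}$$
with a constant depending only on $f$. A member of $\mathcal F$ of weight less than $D$ would give $P_g(p(t))\ge2^{-D-1}t^{D-1}$, which contradicts (5) for small $t$. So all members have weight $D$. Let $\mu$ be the mass of $\mathcal F$.

Suppose $\mu>C+\gamma$, and take a minimal subfamily of mass exceeding $C+\gamma$. It has at most $R=2^D(C+1)+1$ members. The union of two members has weight at least $D+1$. The Bonferroni inequality and the forcing property give
$$P_g(p(t))\ge(1-\eta)(C+\gamma)t^D-R^2t^{D+1}\ge\big(C+\tfrac34\gamma\big)t^D-R^2t^{D+1}.$$
This also contradicts (5) for small $t$. In both cases the required smallness of $t$ is independent of $g$ and $\eta$.

*The family is not too small.* Take $s=\rho^n$, with $n$ large. The coordinatewise AND of $n$ independent samples at $p(t')$ has independent bits, and a bit of type $i$ is on with probability at least $\rho^n\ge p_i(s)$. If a monotone function accepts this AND, it accepts all $n$ samples. Therefore
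$$P_{g_S}(p(s))\le e(S)^n .$$

Now sample at $p(s)$, and let $S$ be the set of bits of $J$ that are on. The probability that $S\in\mathcal F$ is at most $\mu s^D$. The probability that $S$ has weight above $D$ is at most $2^Qs^{D+1}$. For every other $S$ we have $e(S)<\beta$, so $g=1$ with conditional probability at most $\beta^n=s^{D+1}$. Hence
$$Cs^D-O(s^{D+1})\le P_g(p(s))\le\mu s^D+(2^Q+1)s^{D+1}.$$
Since $Q$ depends on neither $s$ nor $g$, one sufficiently large $n$ gives $\mu\ge C-\gamma$ for all $g$. QED.

If the forcing sets account for nearly all the probability of $g$, they give an exact restriction.

**Lemma 4.** *Let $T_1,\dots,T_m$ be $\eta$-forcing for $g$ at $z\in(0,1)^k$, and let $h$ be the function "some $T_j$ is on". Then $P_h(z)\le P_g(z)+m\eta$.*

*Suppose further that the $T_j$ involve at most $K$ bits, that $P_g(z)\le P_h(z)+\varepsilon$, and that $\varepsilon+2m\eta<\zeta^K$, where $\zeta=\min_i\min(z_i,1-z_i)$. Then $h$ is a restriction of $g$.*

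**Proof.** We have $\Pr(h=1,g=0)\le m\eta$, which gives the first claim. Under the further hypotheses,
$$\Pr(g\ne h)=P_g(z)-P_h(z)+2\Pr(h=1,g=0)<\zeta^K .$$
Each setting of the bits in $\bigcup T_j$ has probability at least $\zeta^K$. So for some setting of the remaining bits, $g$ and $h$ agree on all of them. QED.

For $D\ge2$, the *window game* $W_D$ has leaves $x_1,\dots,x_{2D}$ in a row. The first $D$ have type 1 and the rest have type 2. The maximizer picks $D$ consecutive leaves, and the minimizer picks one of these:
$$W_D=\max_{0\le j\le D}\ \min(x_{j+1},\dots,x_{j+D}).$$
We also write $W_D$ for its Boolean function.

**Theorem 5.** *For every $D\ge2$ there are two leaf laws on win, draw and loss, and an $\varepsilon>0$, with the following property. If a game DAG of any size has leaves with these laws, and its root law is within $\varepsilon$ of that of $W_D$, then its Boolean function has $W_D$ as a restriction, up to renaming of bits. No $r$-tree with $r<2D$ comes within $\varepsilon$.*

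**Example.** For suitable laws, no game trees imitate the four-leaf game
$$\max\big(\min(x_1,x_2),\ \min(x_2,x_3),\ \min(x_3,x_4)\big).$$
Two laws and three values are the fewest possible. One law is covered by Theorem 2. If all laws live on the same two values, apply that theorem with $m=1$ to any nondeterministic one. If all are deterministic, unwrapping is correct.

**Proof.** Give both types weight 1. The terms of least weight in $P_{W_D}$ are $\sum_{j=0}^Dp_1^{D-j}p_2^j$. Let $\alpha$, $p(t)$ and $C$ be as in Lemma 3 and its proof.

Consider any sets $T_0,\dots,T_D$, where $T_j$ has profile $(D-j,j)$, and let $h$ be the function "some $T_j$ is on". For $i<j$, counting each type gives $|T_i\cup T_j|\ge D+j-i$. Call $j<D$ *tight* if $|T_j\cup T_{j+1}|=D+1$. By inclusion-exclusion,
$$P_h(p(t))=Ct^D-t^{D+1}\sum_{j\text{ tight}}\alpha_1^{D-j}\alpha_2^{j+1}+O(t^{D+2}), \tag{6}$$
with a constant depending only on $D$.

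If every $j$ is tight, each $T_{j+1}$ arises from $T_j$ by dropping a bit of type 1 and adding a bit of type 2. Calling these bits $x_{j+1}$ and $x_{D+j+1}$ shows that $h=W_D$. So for small $t$, (6) shows that every $h$ with a non-tight index satisfies
$$P_h(p(t))\ge P_{W_D}(p(t))+\kappa,\qquad \kappa=2^{-D-2}t^{D+1}. \tag{7}$$

Fix such a $t$, small enough also for Lemma 3. Put $z=p(t)$, and let $\zeta$ be as in Lemma 4. Choose $\eta$, and then $s$ and $\varepsilon$ by Lemma 3, decreasing $\varepsilon$ if necessary, so that
$$\varepsilon+2(D+1)\eta<\min(\kappa,\zeta^{2D}).$$
Let a leaf of type $i$ win with probability $p_i(s)$, and win or draw with probability $p_i(t)$.

Let $g$ be the function of a DAG whose root law is within $\varepsilon$ of that of $W_D$. Lemma 3 supplies forcing sets $T_0,\dots,T_D$. The first part of Lemma 4 gives $P_h(z)<P_{W_D}(z)+\kappa$, so $h=W_D$ by (7). The second part shows that $W_D$ is a restriction of $g$.

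It remains to rule out $r$-trees with $r<2D$. Suppose one computes $W_D$ after its other leaves are fixed. Take a lowest node with at least two unfixed leaves beneath it, and let $X$ be the set of those leaves. Then $2\le|X|\le r<2D$, and $W_D$ depends on $X$ only through the bit at this node.

The minterms of $W_D$ are the windows $I_j=\{x_{j+1},\dots,x_{j+D}\}$. If a window $I$ meets $X$, then $I\cap X$ turns the node on, since otherwise $I\setminus X$ would be accepted. So if two windows $I$ and $I'$ both meet $X$, the set
$$(I\setminus X)\cup(I'\cap X) \tag{8}$$
is accepted. Accepted sets have at least $D$ elements. Using this in both directions gives $|I\cap X|=|I'\cap X|$, and (8) is therefore a window.

Suppose $X\subseteq I_0$, with first element $x_i$. Then $I_0$ meets $X$ in $|X|$ elements and $I_i$ meets it in $|X|-1\ge1$, a contradiction. By symmetry $X\not\subseteq I_D$.

So $X$ meets both $I_0$ and $I_D$. The two sets (8) formed from this pair are disjoint windows, and the only disjoint windows are $I_0$ and $I_D$. The set $(I_0\setminus X)\cup(I_D\cap X)$ meets $I_D$, so it equals $I_D$. Then $X$ contains all $2D$ leaves, again a contradiction. QED.

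If each leaf may have its own law, rigidity holds for every game.

**Theorem 6.** *Let $G$ be a game DAG with $L$ leaves, all of different types, and with Boolean function $f$. There are finitely supported laws for the $L$ types, and an $\varepsilon>0$, with the following property. Every game DAG whose leaves have these laws, and whose root law is within $\varepsilon$ of that of $G$, has a restriction $h$ with $P_h=P_f$ identically.*

*Consequently, $r$-trees imitate $G$ for every choice of leaf laws if and only if a single $r$-tree has exactly the root law of $G$ for every choice. Ordinary game trees imitate $G$ for every choice if and only if $f$ is read-once.*

**Example.** The median of three leaves has function $xy\vee yz\vee zx$. This is not read-once, so for some laws it cannot be imitated by game trees. It also shows that one cannot conclude $h=f$ in general. If $x'$ is an independent copy of $x$, then $xy\vee yz\vee zx'$ has the same polynomial, $p_1p_2+p_2p_3+p_3p_1-2p_1p_2p_3$.

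**Proof.** Let $M_1,\dots,M_m$ be the minterms of $f$. A *candidate* is a function "some $T_j$ is on", where each $T_j$ has the same profile as $M_j$. A candidate involves at most $mL$ bits, so there are finitely many up to renaming.

Every candidate $h$ has $P_h\ge P_f$ on $[0,1]^L$. This is a known dissociation bound (cf. [Gatterbauer and Suciu 2014]), and its proof is short. Let $x$ and $x'$ be bits of the same type. No $T_j$ contains both, so fixing all other bits reduces $h$ to $0$, $1$, $x$, $x'$ or $x\vee x'$. Hence identifying $x'$ with $x$ does not increase $P_h$. The result is again a candidate, and repeated identification ends at $f$.

Choose $z\in(0,1)^L$ with algebraically independent coordinates. Then there is $\kappa>0$ such that each candidate has either $P_h=P_f$ identically or $P_h(z)\ge P_f(z)+\kappa$. With $\zeta$ as in Lemma 4, choose $\eta$ so that $4m\eta<\min(\kappa,\zeta^{mL})$.

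For $j=1,\dots,m$ in turn, give weight 1 to the types in $M_j$ and weight $L+1$ to the others. Setting the other variables to zero reduces $P_f$ to $\prod_{i\in M_j}p_i$, so this is the unique term of least weight. Lemma 3 provides two points $u_j<v_j$ and a tolerance $\varepsilon_j$. Since its parameter $t$ may be arbitrarily small, we can arrange that, coordinatewise,
$$z>v_1>u_1>v_2>u_2>\dots>v_m>u_m .$$
Choose leaf laws realizing this chain. Take $\varepsilon$ less than every $\varepsilon_j$ and less than $\frac12\min(\kappa,\zeta^{mL})$.

Let $g$ be the function of a DAG whose root law is within $\varepsilon$ of that of $G$. For each $j$, Lemma 3 gives a set $T_j$ with the profile of $M_j$ which is $\eta$-forcing at $v_j$, and hence at $z$. By Lemma 4, the resulting candidate has
$$P_h(z)\le P_f(z)+\varepsilon+m\eta<P_f(z)+\kappa .$$
So $P_h=P_f$, and the second part of Lemma 4 shows that $h$ is a restriction of $g$.

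If $g$ comes from an $r$-tree then so does $h$, and by (1) this $r$-tree has exactly the root law of $G$ for all leaf laws. This proves the first equivalence, whose other direction is immediate.

Finally, suppose $h$ is computed by an AND/OR formula on distinct bits, and let $a$ be the profile of the set of all these bits. By induction on the formula, the unique term of highest total degree in $P_h$ is $\pm p^a$. Since $P_h=P_f$ is multilinear, each type occurs at most once. Evaluating at $p\in\{0,1\}^L$ shows that the formula computes $f$. Conversely, a read-once formula for $f$ is a game tree with exactly the root law of $G$. QED.

The restriction to copies of the DAG's own leaves is essential. A *coin* is a leaf with value $+\infty$ or $-\infty$, each with probability $\frac12$. Its bit is fair at every real threshold.

**Theorem 7.** *Let $G$ be a game DAG with $N$ nodes and $L$ leaves, and let $0<\varepsilon<1$. A randomized algorithm, running in time polynomial in $N/\varepsilon$, outputs a DAG $G'$ on the leaves of $G$ and one coin. With probability at least $3/4$, tree propagation on $G'$ gives the true root law of $G$ to within $\varepsilon$, for all leaf laws simultaneously.*

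**Proof.** We build a fixed Monte Carlo sample into the graph. Give each leaf of $G$ its own type, and let $f$ be its function. Put $K=\lceil3L/\varepsilon\rceil$, and draw $m=2^n$ independent uniform points $u^1,\dots,u^m$ from $\{1,\dots,K\}^L$.

For $v\in\{0,\dots,K\}^L$, let $A(v)$ be the fraction of $j$ for which $f$ accepts the set $\{i:u_i^j\le v_i\}$. Its expectation is $P_f(v/K)$. By Hoeffding's inequality and a union bound, $m=O(\varepsilon^{-2}L\log K)$ ensures, with probability at least $3/4$, that $|A(v)-P_f(v/K)|\le\varepsilon/3$ for all $v$.

Introduce nodes $\sigma_{i,u}$ for $i\le L$ and $1\le u\le K$. Take $m$ copies of $G$, and feed $\sigma_{i,u_i^j}$ into leaf $i$ of copy $j$. Sort the $m$ outputs into decreasing order by a network of min and max nodes. Put the results into the slots of the tree $U_n$ of (3), using the coin for its other leaves.

If $\sigma_{i,u}$ has probability 1 for $u\le v_i$ and 0 otherwise, tree propagation returns $\Phi_{1/2}(A(v))=A(v)$. In general its output is nondecreasing in the probabilities of the $\sigma_{i,u}$. After all nodes are made binary, this part of the graph has depth $\Delta$ polynomial in $N/\varepsilon$. Changing each of these probabilities by at most $\delta=2^{-\Delta}\varepsilon/3$ changes the output by at most $\varepsilon/3$.

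It remains to build $\sigma_{i,u}$ so that its propagated probability is at most $\delta$ when $p_i\le(u-1)/K$, and at least $1-\delta$ when $p_i\ge u/K$. We use the amplifier $q\mapsto1-(1-q^2)^2$ of [Moore and Shannon 1956] and [Valiant 1984]. Its only fixed point in $(0,1)$ is $\varphi=(\sqrt5-1)/2$, where its slope exceeds 1. Its slope is 0 at both endpoints. Thus $O(\log(K/\delta))$ iterations carry every $q\le\varphi-1/(16K)$ below $\delta$, and every $q\ge\varphi+1/(16K)$ above $1-\delta$. Each iteration costs $O(1)$ nodes, since tree propagation treats repeated uses of a node as independent.

Apply the amplifier to $(x_i\wedge y)\vee y'$, where $y'$ has probability $c=\varphi-(u-\frac12)/(4K)$ and $y$ has probability $1/(4-4c)$. This node has probability $c+p_i/4$. In each of the two cases, that lies at least $1/(8K)$ to the required side of $\varphi$. The probabilities of $y$ and $y'$ lie in $(0,1)$, and chains of $O(\log K)$ ANDs and ORs with the coin realize them to within $1/(32K)$, which suffices.

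The propagated probability at the root now lies between $A(\lfloor Kp\rfloor)-\varepsilon/3$ and $A(\lceil Kp\rceil)+\varepsilon/3$. Rounding $p$ to the grid changes $P_f$ by at most $L/K\le\varepsilon/3$, so the total error is at most $\varepsilon$. QED.

## 4 Discussion

Theorem 5 limits what the local heuristic can express. Fix $b$ and $d$, and take $D\ge2$ with $2D>b^d$. For suitable leaf laws, the heuristic stays a positive distance from the root law of $W_D$. This remains true if one may first replace the game by any DAG of branching factor at most $b$ on copies of the same leaves, however large, and chosen with full knowledge of the answer. No complexity assumption is involved.

In the language of reliability, series and parallel connections of identically distributed components approximate every coherent system uniformly. Once there are two kinds of component, no finite list of basic systems does this for all pairs of component laws.

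The positive results indicate where the obstruction lies. A tree can build nearly deterministic switches which detect where the threshold is. To give the root an intermediate probability, it also needs randomness, and randomness taken from the leaves makes that probability move with the threshold. With one leaf law, Lemma 1 shows that a chain of ANDs and ORs already moves as slowly as possible. With two, the overlapping windows move more slowly than any tree. A coin supplies randomness that does not move at all.

These results do not say that the local heuristic is inaccurate in practice. Our laws have very small masses, and the gaps obtained through the junta theorem are tiny. We do not know the largest possible distance between the root law of a DAG and those of all trees on copies of its leaves. Nor do we have a description like Theorem 2(c) of the root laws attainable from two given leaf laws, either by trees or by DAGs.
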